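# Truly Random Hashing over Consecutive Keys: The Exponent Is $1-\sqrt{2/c}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Min-wise sketches of weighted data need the smallest hash value in a run of consecutive keys. For keys of $c$ characters from an alphabet of size $W$, tabulation hashing finds it in logarithmic time, whichever character varies. We ask what this query costs when the hash function must be statistically close to truly random and is defined by a read-only random string. The answer is $W^{1-\sqrt{2/c}\pm o(1)}$ for every fixed $c\ge2$. We construct a hash function with this expected query time and prove that no scheme has a smaller exponent. The lower bound allows adaptive probes and about $W^{c-2+\sqrt{2/c}}$ bits of arbitrary preprocessing. It rests on a new inequality for several decision trees that certify the same rare event.**

## I. Introduction

Kutzkov, Niepert and Ahmed [1] learn regression trees from min-wise sketches [2]. They replace a weighted example by a run of consecutive integers, so every update must find the smallest hash value in a run. With truly random values they have to scan the run. They therefore switch to tabulation hashing and search the table of the last character in logarithmic time.

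Tabulation treats all characters alike, so it supports such a search along each of them. The price is that the hash values are only 3-wise independent. We ask whether this price is necessary. *Given as many random bits as we like, can we define a truly random hash function that is easy to search along every character?*

**Previous work.** Simple tabulation is approximately min-wise independent [3], but Chen et al. [4] show that this fails for the four smallest values. Range-efficient sampling from intervals and rectangles is known for 2-wise independent linear functions [5], [6], [7].

Full independence belongs to the study of huge random objects, begun by Goldreich, Goldwasser and Nussboim [8]. In one dimension, recursive splitting gives range queries in polylogarithmic time [8], [9]. Meng et al. [10] give polylogarithmic box sums of Gaussian variables in every dimension and state the same for Poisson variables. We return to the Poisson case in Section VII.

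Viola [11] initiated the systematic study of lower bounds for sampling with few probes. For adaptive probes, such bounds are known for codes [12] and permutations [13]. We know of no published bound for the problem considered here with $c\ge3$.

**Our Contribution.** Let $b=\sqrt{2/c}$ and fix $\varepsilon>0$.

- We construct a hash function whose *entire table* is within statistical distance $1/\mathrm{poly}(W)$ of truly random. It finds the minimum of any run of $q$ keys in expected time $O(q^{1-b}W^\varepsilon)$ (Theorem 1).
- For $c\ge3$, every scheme within statistical distance $1/2$ needs $W^{1-b-\varepsilon}$ expected probes for some run, even with $W^{c-2+b}$ bits of preprocessing (Theorem 2 and Corollary 1).

The optimal exponent is thus $0.1835\ldots$ for three characters, $0.2928\ldots$ for four and $1/2$ for eight. It is $0$ for two characters, a case for which we claim no novelty.

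Several ingredients are borrowed. The construction uses data augmentation [17], a decomposition into small components in the spirit of Beck [18], and a coupling theorem of Wang and Wang [19]. The lower bound fixes frequently read bits, as in [13], and handles preprocessing by passing to a dense source, as in [14]. Lemma 5 is related to the bounds on read probabilities in [15] and to Finner's inequality [16], which concerns fixed sets of variables.

**Organization of the paper.** Section II defines the model and Section III explains the exponent. Sections IV and V construct and analyze the hash function. Section VI proves the decision tree inequality, and Section VII derives the lower bound. Section VIII lists open problems.

## II. Preliminaries

**Problem definition.** The set of keys is $U=[W]^c$, where $W$ is a power of two. A *line* consists of the $W$ keys that agree outside one given coordinate. A *run* is a set of consecutive keys on a line.

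A *scheme* maps a uniformly random string $R\in\{0,1\}^n$ to a function $h_R:U\to[0,1)$ with $w$-bit values, where $\log W\le w=O(\log W)$. It may keep $s$ bits of *advice*, an arbitrary function of $R$. Given a run and the advice, the query algorithm adaptively *probes* bits of $R$. It returns a key of minimum value in the run, together with that value. Queries keep no state, so all parties that share $R$ use the same function.

The scheme is *$\delta$-random* if $(h_R(x))_{x\in U}$ is within total variation distance $\delta$ of independent uniform values.

**Example.** Let keys be triples (origin, destination, day). One run fixes a route and ranges over a month. Another fixes the origin and the day and ranges over all destinations. If $R$ simply lists the hash values, both runs must be scanned. Recursive splitting speeds up either kind of run, but the two kinds must describe the same function.

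**Notation.** Logarithms are binary, $b=\sqrt{2/c}$, and $|v|$ is the sum of the entries of a vector $v$. A *$p$-random set* contains each key independently with probability $p$. We assume that $W$ is large, and hidden constants depend only on fixed parameters such as $c$ and $\varepsilon$. Time is measured on a RAM with $O(\log W)$-bit words. A decision tree never reads a bit twice.

## III. Overview

**Main ideas.** This section is informal. The minimum of a line typically has value about $1/W$, so the core task is to generate a $(1/W)$-random set that can be searched along every line.

Let a key survive if it passes $\log W$ fair coin tests, each shared by a box of keys. A failed test discards the whole box, so large boxes make the search fast. But the set has about $W^{c-1}$ independent elements, so the boxes of a test should have volume at most about $W$.

Suppose a query has done a fraction $r$ of the tests. Then $W^{1-r}$ keys on its line are alive. To do the next test with $W^{1-b}$ probes, it needs boxes of length $W^{b-r}$ in its direction. The average exponent of a side is therefore at least $\int_0^b(b-r)\,dr=b^2/2$. Adding the $c$ directions gives $cb^2/2\le1$.

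Two difficulties remain. Shared coins create correlations, which we remove by a few steps of a Markov chain whose stationary law is exactly the product measure. For the lower bound, a general scheme has neither boxes nor fixed tests. We replace them by an online rule that decides which queries may use each exposed bit.

**Applications.** The upper bound gives min-wise sketches of unions of runs to which any analysis for truly random hashing applies, up to an additive $1/\mathrm{poly}(W)$ in probability. The lower bound also holds for minima over axis-parallel boxes, such as the leaves of a regression tree on $c$ numeric features, because lines are boxes.

## IV. Proposed Solution

### A. Box shapes

*Fact 1 (Wang and Wang [19]):* Consider finitely many distributions with non-increasing densities on bounded intervals $[l_i,r_i]$ and with means $\mu_i$. If both $\sum_i(\mu_i-l_i)$ and $\sum_i(r_i-\mu_i)$ are at least $\max_i(r_i-l_i)$, then the distributions have a coupling with constant sum.

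The first condition implies the second, since $\mu_i\le(l_i+r_i)/2$. Atoms at the left endpoints are also allowed: spread them over short intervals, which only raises the means, and take a weak limit of the couplings.

*Lemma 1:* There is a random vector $u\in[0,b]^c$ such that

(a) $|u|=1$;

(b) each $u_j$ has density $1$ on $(0,b]$, with its remaining mass at $0$;

(c) some $j$ has $u_j>b-1/c$, and every such $j$ has $u_j+u_{j+1}\ge b$, with indices modulo $c$.

*Proof:* For $c=2$ take $(y,1-y)$ with $y$ uniform in $[0,1]$. Let $c\ge3$, and note that $b-2/c=b(1-b)$.

Let $Y_1$ be uniform on $[b-1/c,b]$ and $Y_2$ uniform on $[b-2/c,b-1/c]$. Put $m=1$ if $c\le4$ and $m=c-2$ otherwise. Let each of $Y_3,\dots,Y_{m+2}$ have density $c/m$ on $(0,b-2/c)$ and its remaining mass at $0$. This is possible because $cb-2\le m$. Any remaining coordinate is zero.

The densities add up to $c$ on $(0,b)$, so the means add up to $cb^2/2=1$. Moreover,
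$$\sum_i(\mu_i-l_i)=b^2/2+(1-b)^2\ge\max\{1/c,\ b(1-b)\}.$$
Fact 1 gives a coupling with sum $1$. A uniformly random cyclic shift of it satisfies (a) and (b).

Almost surely, $Y_1$ is the only coordinate above $b-1/c$. If $c\le4$, then $Y_1+Y_2=1-Y_3\ge1-b+b^2\ge b$. If $c\ge5$, then $b<2/3$ and $Y_1+Y_2\ge2b-3b^2/2\ge b$. □

Fix a constant $0<\eta<b/6$. By the Glivenko–Cantelli theorem there are vectors $u^1,\dots,u^M$, with $M$ constant, that satisfy (a), (c) and

(b′) for every $j$ and every interval $I\subseteq(0,b]$, the fraction of indices $e$ with $u^e_j\in I$ is within $\eta$ of the length of $I$.

Let $1/W\le p\le W^{-\eta}$ and define $\Lambda$ by $p=\Lambda^{-1-3\eta}$. Then $W^{\eta/2}\le\Lambda\le W$. For $e\in[M]$, *partition $e$* divides $U$ into aligned dyadic boxes with sides $2^{\lfloor u^e_j\log\Lambda\rfloor}$. Each of them has rate $\pi=\Lambda^{-1/M}$. *Partition $0$* consists of the single keys, each of rate $\pi=\Lambda^{-2\eta}$.

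From now on a *box* is a member of one of these partitions, and boxes of different partitions count as distinct. We write $\mathcal B(S)$ for the boxes that meet $S\subseteq U$, and $\pi(\mathcal B)$ for the product of the rates in a set of boxes $\mathcal B$.

Choose one box $Q_e$ from each partition $e$ in a nonempty set $G\subseteq[M]$. Then
$$\Big|\bigcap_{e\in G}Q_e\Big|\le\Lambda^{1+\eta-|G|/M}.\tag{1}$$
Indeed, let $v$ be the coordinatewise minimum of the $u^e$, $e\in G$. The intersection has at most $\Lambda^{|v|}$ keys, which suffices if $v=0$. If $v_j>0$, then (a) places all these $u^e_j$ in $[v_j,v_j+1-|v|]$. Hence $|G|/M\le1-|v|+\eta$ by (b′).

### B. Sampling a sparse set

Give each set $S\subseteq U$ the weight
$$\omega(S)=\Big(\frac p{1-p}\Big)^{|S|}\Big/\pi(\mathcal B(S)).$$
One *round* updates a set $S$ in two steps.

1. *Light* every box independently with probability equal to its rate. *Mark* the boxes that are lit or meet $S$.
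2. Among the sets all of whose boxes are marked, draw a new set with probability proportional to $\omega$.

If $S$ is $p$-random, then by Bayes' rule step 2 samples from the conditional law of $S$ given the marked boxes. So a round preserves the $p$-random law.

We run a constant number $k$ of rounds from an initial set $S^0$. A box is *active* if it meets $S^0$ or is lit in some round. A key is a *candidate* if all its $M+1$ boxes are active. By induction, every marked box is active and every set drawn consists of candidates.

Join two candidates if they share a box. The weight $\omega$ factorizes over the connected *components* of this graph. Given $S^0$ and all the lights, the components therefore evolve independently. Figure 1 defines our set. It starts from $S^0=\emptyset$ and discards large components.

```
SAMPLESET(p)
1: choose the lit boxes of rounds 1, ..., k
2: for each component C with at most k keys do
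3:     S_C = ∅
4:     for r = 1 to k do
5:         mark the boxes that are lit in round r or meet S_C
6:         redraw S_C among the subsets of C whose boxes are all
           marked, with probability proportional to ω
7: return the union of the sets S_C
```
Fig. 1. Definition of the set. Queries evaluate it locally. The coins of line 6 are stored in $R$ under the least key of $C$.

A *chain* is a sequence of distinct keys in which each key after the first shares a box with an earlier one.

*Lemma 2:* Let $S^0$ be empty or $p$-random.

(i) Any set $\mathcal B$ of $O(1)$ boxes is entirely active with probability $O(\pi(\mathcal B))$.

(ii) For constant $i$, the sum of $\pi(\mathcal B(\mathbf x))$ over chains $\mathbf x$ of length $i$ with a given first key is $O(\Lambda^{-1-(i+1)\eta})$.

*Proof:* (i) A box of rate $\pi$ is lit in some round with probability at most $k\pi$. Assign every other active box to a key of $S^0$ inside it, and group these boxes by their key.

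Every possible group $\mathcal G$ satisfies $p\,|\bigcap\mathcal G|\le\pi(\mathcal G)$. This follows from (1) if $\mathcal G$ has no box of partition $0$, and from $p\le\Lambda^{-1-2\eta}$ otherwise. The lights and the memberships of distinct keys are independent. A union bound over the keys and the $O(1)$ groupings proves (i).

(ii) The first key contributes $\Lambda^{-1-2\eta}$. Suppose the next key shares its boxes with earlier keys in exactly the partitions $G$. Then $\emptyset\ne G\subseteq[M]$. By (1) there are $O(\Lambda^{1+\eta-|G|/M})$ such keys, and the new boxes of each contribute $\Lambda^{-1+|G|/M-2\eta}$. Each extension thus multiplies the sum by $O(\Lambda^{-\eta})$. □

*Lemma 3:* For every constant $d$ there is a constant $k$ such that SAMPLESET$(p)$ is within distance $W^{-d}$ of a $p$-random set.

*Proof:* Run two copies of the rounds with the same lights, one from a $p$-random set $S^0$ and one from $\emptyset$. The first copy ends in a $p$-random set. Define the components using $S^0$. Both copies stay inside the candidates and factorize over these components.

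A component with more than $k$ keys contains a chain of $k+1$ candidates. By Lemma 2, one exists with probability $O(W^c\Lambda^{-k\eta})$. Otherwise the second copy has the law of SAMPLESET given the lights.

We have $\omega(S)\le(2\Lambda^{-\eta})^{|S|}$ and $\omega(\emptyset)=1$. On a component of at most $k$ keys, a round therefore draws the empty set with probability at least $(1+2\Lambda^{-\eta})^{-k}\ge1-2k\Lambda^{-\eta}$, whatever the current state. Once both copies are empty on a component in the same round, let them make the same choices there. They then differ somewhere at the end with probability at most $W^c(4k\Lambda^{-\eta})^k$. Since $\Lambda\ge W^{\eta/2}$, a large constant $k$ suffices. □

## V. Processing Time

*Lemma 4:* The elements of SAMPLESET$(p)$ in a given run of length $q$ can be listed in expected time $O((1+qp^{\,b-6\eta})\log W)$.

*Proof:* Call a product of aligned dyadic intervals a *block*. Its *shape* $v$ is defined by writing its sides as $\Lambda^{v_j}$. Let $\Gamma(v)=\{e\in[M]:u^e\ge v\}$. The block lies inside one box of each partition in $\Gamma(v)$.

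To list the candidates in a block, we test the at most $M+1$ boxes that contain it. If one is inactive, we stop. Otherwise the block *survives*. We report it if it is a single key, and else halve it and recurse.

We first apply this search to the $O(\log W)$ blocks that make up the run. From each candidate found, we explore its component by searching the boxes of the keys discovered so far. We give up on finding $k+1$ keys. For a completed component, lines 3–6 take constant time.

To search a box of partition $e$, choose $j$ with $u^e_j>b-1/c$. Halve the coordinates other than $j$ and $j+1$ down to length one, then coordinate $j+1$, and finally coordinate $j$. We claim that every shape met in any of the searches satisfies
$$|v|+|\Gamma(v)|/M\ge b-2\eta.\tag{2}$$
If $v$ has at most one nonzero entry, this follows from (b′). That covers the blocks of the run and the last phase. In the first phase, (c) gives $|v|\ge b-2/\log\Lambda\ge b-\eta$. In the second phase, (c) shows that $\Gamma(v)$ contains every $f$ with $u^e_j\le u^f_j\le b-v_{j+1}$. These indices form a fraction of at least $b-v_{j+1}-u^e_j-\eta$, and $v_j\ge u^e_j-\eta$. This proves (2).

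By Lemma 2(i) and (2), the expected number of surviving blocks of shape $v$ in the run is $O(q\Lambda^{-|v|-|\Gamma(v)|/M})=O(q\Lambda^{-b+2\eta})$.

Every box that we search belongs to a chain of at most $k$ candidates that starts in the run. Fix a chain $\mathbf x$, one of its boxes, and a shape $v$ in the search of this box. For a sub-block of shape $v$, let $G\subseteq\Gamma(v)$ be the partitions in which its box belongs to $\mathcal B(\mathbf x)$. Then $G$ is nonempty, and by (1) there are $O(\Lambda^{1+\eta-|G|/M-|v|})$ sub-blocks with a given $G$.

The probability that $\mathbf x$ consists of candidates and such a sub-block survives is
$$O\big(\pi(\mathcal B(\mathbf x))\,\Lambda^{-(|\Gamma(v)|-|G|)/M}\big).$$
By (2), the sum over the sub-blocks is $O(\pi(\mathcal B(\mathbf x))\Lambda^{1-b+3\eta})$. By Lemma 2(ii), the sum over the chains is $O(q\Lambda^{-b+3\eta})$.

There are $O(\log W)$ shapes, and $\Lambda^{-b+3\eta}\le p^{\,b-6\eta}$. □

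*Theorem 1:* For all constants $c\ge2$, $\varepsilon>0$ and $d\ge1$, there is a $W^{-d}$-random scheme with no advice and $n=O(W^c\log^2W)$ that answers every run of length $q$ in expected time $O(q^{1-b}W^\varepsilon)$.

*Proof:* Take $\eta\le\varepsilon/7$. Let $\tau_{-1}=0$ and $\tau_i=2^i/W$ for $0\le i\le m$, where $m$ is the largest index with $\tau_m\le W^{-\eta}$. Generate independent sets $S_i$ by SAMPLESET with
$$p_i=\frac{\tau_i-\tau_{i-1}}{1-\tau_{i-1}}\in[1/W,\tau_i],$$
each with error $W^{-d-1}$.

If $i$ is the least index with $x\in S_i$, draw $h(x)$ uniformly from $[\tau_{i-1},\tau_i)$ using coins private to $x$. If there is no such index, draw it from $[\tau_m,1)$. For exactly $p_i$-random sets the values would be independent and uniform, so the total error is $O(W^{-d-1}\log W)$.

A query lists the elements of $S_0,S_1,\dots$ in the run until a list is nonempty, and returns the best key of that list. If all lists are empty, it scans the run.

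Level $i$ is reached with probability at most $e^{-q\tau_{i-1}}+1/W$, independently of its cost. Also $q\tau_i^be^{-q\tau_{i-1}}=O(q^{1-b})$. By Lemma 4, the levels cost $O(q^{1-b}W^{6\eta}\log^2W)$ in total. The scan has expected cost $O(qe^{-q\tau_m}+1)=O(W^\eta)$.

Finally, round the values down to $w$ bits and make each random choice with $O(\log W)$ bits. The number of choices and the worst-case query time are polynomial in $W$. Sufficient precision therefore changes the error and the expected time negligibly. Queries are always correct, because $h_R$ is defined by the same finite-precision choices. □

## VI. Trees That Certify a Rare Event

The next lemma says that if several trees certify the same rare event, then some of them must be likely to read the same bits. Here $\Pr$ is the uniform measure on a finite set of bits.

*Lemma 5:* Let $1\le A\le B$ be integers and $K>1$. Let $V$ be an event with $0<\Pr[V]\le K^{-A-1}$. Let $\mathcal T_1,\dots,\mathcal T_c$ be decision trees, and let $\delta_j(z)$ be the probability that $\mathcal T_j$ reads bit $z$. Let $\alpha$ be the probability, conditioned on $V$, that every tree ends in a leaf that implies $V$. Then
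$$\alpha\le\frac{K^{-cA(A+1)/(2B)}}{\Pr[V]}+\frac{cA}K+cA(A+1)^c\sum_{\substack{J\subseteq[c]\\|J|\ge2}}\sum_z\Big(K^{|J|(A+1)-B}\prod_{j\in J}\delta_j(z)\Big)^{\frac1{|J|-1}}.$$

*Proof:* Let $\nu=\Pr[\,\cdot\mid V]$. Cut each tree at the first node where the conditional probability of $V$ is at least $K^{A+1}\Pr[V]$, and say that the tree *succeeds* there. From now on $\mathcal T_j$ denotes the cut tree. All trees succeed with $\nu$-probability at least $\alpha$, and
$$\Pr[\mathcal T_j\text{ succeeds}]\le K^{-A-1},\qquad\nu(\mathcal T_j\text{ reads }z)\le K^{A+1}\delta_j(z).\tag{3}$$

*Exposure.* Draw the bits from $\nu$ and run the trees one after another. Step $i$ exposes the next requested bit $z_i$ that is not yet known. Let $H_i$ be the history after step $i$, so that $H_{i-1}$ determines $z_i$. Let $m_i$ be twice the $\nu$-probability, given $H_{i-1}$, of the value observed in step $i$. The product of the $m_i$ is the likelihood ratio of the final history, so
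$$\prod_im_i\le1/\Pr[V].\tag{4}$$

*Agents.* An *agent* is a pair $(j,a)\in[c]\times[A]$. Call $y\in[A+1]^c$ *admissible* if $\sum_j(A+1-y_j)\le B$. Before step $i$ we will choose an admissible $y$ as a function of $H_{i-1}$. The bit $z_i$ is *granted* to $(j,a)$ if $a\ge y_j$, and *denied* to it otherwise. Each bit is thus granted to at most $B$ agents.

Let $Y_{j,a}(i)$ be the product of the factors $m_{i'}$, $i'\le i$, of the bits granted to $(j,a)$. A *target* $z$ is either a bit, which a tree reaches by requesting it, or success. Let $X_{j,a}(z,i)$ be the probability, under the uniform measure given $H_i$, that $\mathcal T_j$ reaches $z$ without first reading a bit denied to $(j,a)$ in steps $1,\dots,i$. Put
$$F_{j,a}(z,i)=K^aX_{j,a}(z,i)/Y_{j,a}(i).$$

If $z_i$ is denied to the agent, the event defining $X$ shrinks to one that does not depend on the value of $z_i$. So *$F$ does not increase in a denied step*. If $z_i$ is granted, the event is unchanged, and
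$$\mathbb E_\nu[X(z,i)/m_i\mid H_{i-1}]\le\mathbb E_{\Pr}[X(z,i)\mid H_{i-1}]=X(z,i-1).$$
Hence each $F_{j,a}(z,\cdot)$ is a nonnegative $\nu$-supermartingale.

For a bit $z$, also define the martingale $F_{j,A+1}(z,i)=\nu(\mathcal T_j\text{ reads }z\mid H_i)$. Using (3) for $a=A+1$, we have
$$F_{j,a}(z,0)\le K^a\delta_j(z)\qquad\text{for all }a\le A+1.\tag{5}$$

*The granting rule.* An agent $(j,a)$ is *solvent* as long as $Y_{j,a}$ has never exceeded $K^a$. Before step $i$, each solvent agent *bids* $F_{j,a}(z_i,i-1)$. Let $y_j(\lambda)$ be the least $a$ for which $(j,a)$ bids more than $\lambda$, or $A+1$ if there is none. Let $\lambda_i$ be the least $\lambda\ge0$ for which $y(\lambda)$ is admissible, and use $y(\lambda_i)$ in step $i$. Every denied bid is then at most $\lambda_i$.

If all trees succeed, one of the following three events occurs.

*Event 1: no agent is solvent at the end.* Let $n_i\le B$ count the agents that are solvent before step $i$ and are granted $z_i$. Multiplying the values $Y_{j,a}$ at the moments of insolvency gives $\prod_im_i^{n_i}>K^{cA(A+1)/2}$. By (4),
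$$\prod_im_i^{n_i/B-1}>K^{cA(A+1)/(2B)}\Pr[V].$$
The number $n_i$ is determined by $H_{i-1}$, and concavity gives $\mathbb E_\nu[m_i^{\gamma-1}\mid H_{i-1}]\le1$ for $0\le\gamma\le1$. So the left side has expectation at most $1$. Markov's inequality gives the first term of the lemma.

*Event 2: some agent is solvent at the end, and its tree succeeds without reading a bit denied to it.* Its supermartingale for the target "success" ends at a value of at least $1$. By (3) it starts at no more than $1/K$. Summing over the agents gives the second term.

*Event 3: some agent is solvent at the end, and its tree reads a bit denied to it.* Let $z_i$ be the first such bit in the order of that tree. The agent's supermartingale for $z_i$ ends at a value of at least $1$, while before step $i$ it was at most $\lambda_i$. Apply Markov's inequality conditionally on $H_{i-1}$, and sum over steps and agents. The event has probability at most $cA\,\mathbb E_\nu\sum_i\lambda_i$.

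*Bounding $\sum_i\lambda_i$.* Take an inadmissible vector $a\in[A+1]^c$ and a set $J\supseteq\{j:a_j\le A\}$. Since $A\le B$, we have $|J|\ge2$. Define
$$\Phi_{a,J}(z,i)=\prod_{j\in J}F_{j,a_j}(z,i)^{1/(|J|-1)}.$$
Every admissible $y$ has $y_j>a_j$ for some $j$, and this $j$ lies in $J$. So in every step one of the agents in the product is denied, and its factor does not increase. Hölder's inequality for the other $|J|-1$ factors shows that $\Phi_{a,J}(z,\cdot)$ is a supermartingale.

Stop it just before $z$ is exposed, and sum over $z$. By (5) and $\sum_{j\in J}a_j<|J|(A+1)-B$,
$$\mathbb E_\nu\sum_i\Phi_{a,J}(z_i,i-1)\le\sum_z\Big(K^{|J|(A+1)-B}\prod_{j\in J}\delta_j(z)\Big)^{\frac1{|J|-1}}.\tag{6}$$

Now suppose $\lambda_i>0$, and let $a=y(\lambda)$ for $\lambda$ just below $\lambda_i$. Then $a$ is inadmissible, and each agent $(j,a_j)$ with $a_j\le A$ is solvent and bids at least $\lambda_i$. Let $\mathcal T_r$ be the tree that requests $z_i$ in step $i$, and put $J=\{j:a_j\le A\}\cup\{r\}$.

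We claim that $F_{r,a_r}(z_i,i-1)\ge1$. For $a_r=A+1$ it equals $1$. For $a_r\le A$, the path of $\mathcal T_r$ to $z_i$ is already exposed, so $X_{r,a_r}(z_i,i-1)$ is $0$ or $1$. It is $1$ because the bid is positive, and solvency gives the claim.

The other $|J|-1$ values $F_{j,a_j}(z_i,i-1)$ are at least $\lambda_i$. Hence $\lambda_i\le\Phi_{a,J}(z_i,i-1)$. Summing (6) over all $J$ and the at most $(A+1)^c$ vectors $a$ gives the third term. □

## VII. The Lower Bound

We use the functional Loomis–Whitney inequality.

*Fact 2 (see [16]):* Let $k\ge2$ and let $f_1,\dots,f_k:[W]^{k-1}\to[0,\infty)$. Write $x_{-j}$ for $x$ without coordinate $j$. Then
$$\sum_{x\in[W]^k}\prod_jf_j(x_{-j})^{1/(k-1)}\le\prod_j\Big(\sum_yf_j(y)\Big)^{1/(k-1)}.$$

*Theorem 2:* Fix $c\ge3$ and $0<\varepsilon<1-b$. Let $\log n\le W^{\varepsilon/2}$ and $1/(2W)\le p\le1/W$. Suppose $R\in\{0,1\}^n$ defines a set $S_R\subseteq U$ within distance $1/2$ of a $p$-random set. Suppose a query algorithm with $s\le W^{c-2+b}$ bits of advice returns, for every line, an element of $S_R$ on that line, or reports that there is none. Then for large $W$ some line needs more than $W^{1-b-\varepsilon}$ probes in expectation.

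*Proof:* Assume that $T=W^{1-b-\varepsilon}$ expected probes suffice for every line. Put $N=W^{c-1}$, so that there are $cN$ lines, and put $\kappa=e^{-c}/16$.

*Checkers.* Abort each query after $\lceil8cT/\kappa\rceil$ probes. For a fixed advice value we run the queries on all strings $R$, treating an invalid output as an abort. Let $V_x$ be the event that all $c$ lines through $x$ return $x$. For keys on a common line these events are disjoint.

The *checker* of a line runs its query. If a key $x$ is returned, it runs the other queries through $x$ and so decides $V_x$. Its depth is at most $t=c\lceil8cT/\kappa\rceil$. On $V_x$, the $c$ checkers through $x$ read the same bits.

*Good strings.* A partial assignment $\rho$ to $R$ is *short* if it fixes at most $N/\log(3n)$ bits. There are at most $4^N$ pairs of an advice value and a short assignment. Given such a pair, call $x$ *hot* if $\Pr[V_x\mid\rho]>C/W$, where $C$ is a large constant.

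At most $W^c/C$ keys are hot. A $p$-random set contains at least $\kappa N$ of them with probability at most $(e/(\kappa C))^{\kappa N}\le8^{-N}$.

Call an element of a set *isolated* if no other element shares a line with it. A $p$-random set has at least $8\kappa N$ isolated elements in expectation. Changing the membership of one key changes their number by at most $c$, so the variance is $O(N)$ by the Efron–Stein inequality.

Call $R$ *good* if

- $S_R$ has at least $4\kappa N$ isolated elements;
- $S_R$ has at most $\kappa N$ hot elements, for each of the above pairs;
- at most $\kappa N$ queries abort under the advice of $R$.

The first two conditions hold together with probability at least $1/2-o(1)$. The third fails with probability at most $1/8$, by Markov's inequality. So some advice value is shared by a set $\mathcal A$ of good strings with $\Pr[\mathcal A]\ge2^{-s-2}$. Fix this value. For every $R\in\mathcal A$ and every short $\rho$, the event $V_x$ holds for at least $2\kappa N$ keys that are not hot.

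*Fixing the heavily used bits.* Let $I_\rho(R)\le cNt$ be the total number of probes that the checkers make to bits fixed by $\rho$. Put $\theta=4ct\log(3n)$. Among all partial assignments, choose $\rho$ to maximize
$$Z(\rho)=\mathbb E\big[\mathbf 1_{\mathcal A}(R)\,2^{(I_\rho(R)/\theta-|\rho|)/t}\ \big|\ \rho\big].$$
Since $Z(\rho)\ge Z(\emptyset)\ge2^{-s-2}$, we get $|\rho|\le t(s+2)+N/(4\log(3n))$. As $t(s+2)=O(NW^{-\varepsilon})$, the assignment $\rho$ is short.

Let $\mu$ be the distribution on extensions of $\rho$ that is proportional to the integrand. For every assignment $\sigma$ to free bits, $Z(\rho\sigma)\le Z(\rho)$ says that
$$\mathbb E_\mu\big[\mathbf 1_\sigma\,2^{I_\sigma/(\theta t)}\big]\le2^{|\sigma|/t-|\sigma|}.$$
In particular,
$$\mu(\sigma)\le2\cdot2^{-|\sigma|}\qquad\text{if }|\sigma|\le t.\tag{7}$$
Summing over the two values of a single free bit $z$ and using Jensen's inequality gives
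$$\mathbb E_\mu[\text{number of checkers that read }z]\le\theta.\tag{8}$$

*Pruning.* From now on $\Pr$ is conditioned on $\rho$, and the checkers are trees on the free bits. Stop each checker at its first node $v$ with $\mu(v)<(\kappa/c)\Pr[v]$. Under $\mu$, the expected number of stopped checkers is at most $\kappa N$. Let $\delta_\ell(z)$ be the $\Pr$-probability that the pruned checker of line $\ell$ reads $z$. By (8) and the depth bound,
$$\sum_\ell\delta_\ell(z)\le c\theta/\kappa\ \text{ for every }z,\qquad\sum_{\ell,z}\delta_\ell(z)\le cNt.\tag{9}$$

Let $E_x$ be the event that $V_x$ holds and no checker through $x$ is stopped. A stopped checker affects at most one key with $V_x$. So $\sum_x\mu(E_x)\ge\kappa N$, where the sum is over keys that are not hot. The event $E_x$ is a disjoint union of subcubes fixing at most $t$ bits, so (7) gives $\Pr[E_x]\ge\mu(E_x)/2$.

Keys with $\Pr[E_x]<\kappa/(4W)$ contribute at most $\kappa N/4$ to $\sum_x\Pr[E_x]$. Therefore $\Omega(W^c)$ keys satisfy
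$$\frac\kappa{4W}\le\Pr[E_x]\le\Pr[V_x]\le\frac CW.\tag{10}$$

*Counting overlaps.* Choose constant integers $A,B$ with $A/B>b$ and $\beta:=(A+1)/B<b+\varepsilon/2$. For a key satisfying (10), apply Lemma 5 to $V_x$ and its $c$ pruned checkers, with $K=W^{1/B}$. This is allowed because $\beta<1$.

We have $\alpha\ge\kappa/(4C)$. The first two terms of the lemma are $o(1)$, because $cA(A+1)/(2B^2)>cb^2/2=1$. Write $\ell(x,j)$ for the line through $x$ in direction $j$, and sum over the keys. For some $J$ of size $k\ge2$ we obtain
$$W^{\frac{k\beta-1}{k-1}}\sum_z\sum_{x\in U}\prod_{j\in J}\delta_{\ell(x,j)}(z)^{\frac1{k-1}}=\Omega(W^c).\tag{11}$$

Fix $z$ and the coordinates of $x$ outside $J$. Let $\Delta$ be the sum of $\delta_\ell(z)$ over the lines in the resulting $k$-dimensional subgrid. By Fact 2 and (9), this subgrid contributes at most
$$\Delta^{k/(k-1)}\le(c\theta/\kappa)^{1/(k-1)}\Delta$$
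to the double sum. By (9) again, the double sum is $O(\theta^{1/(k-1)}Nt)$.

Thus (11) gives $t^{k-1}\theta=\Omega(W^{k(1-\beta)})=\Omega(W^{k(1-b-\varepsilon/2)})$. But by definition $t^{k-1}\theta=O(W^{k(1-b-\varepsilon)+\varepsilon/2})$. Since $k\ge2$, this is a contradiction. □

*Corollary 1:* Let $c$, $\varepsilon$, $n$ and $s$ be as in Theorem 2.

(i) Every $1/2$-random scheme needs more than $W^{1-b-\varepsilon}$ expected probes to find the minimum of some line.

(ii) If $R$ defines an array on $U$ within distance $1/2$ of independent Poisson variables of mean $1/W$, then sums over runs need $\Omega(W^{1-b-\varepsilon}/\log W)$ probes in the worst case.

*Proof:* For (i), take $S_R=\{x:h_R(x)<1/W\}$. For (ii), let $S_R$ be the set of positive entries, so that $p=1-e^{-1/W}$. Binary search finds such an entry on a line with $O(\log W)$ sums. □

The advice bound exceeds the size of the tabulation tables and search structures of [1] by a polynomial factor. The gap to tabulation is therefore not caused by its preprocessing.

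Part (ii) shows that a stateless polylogarithmic Poisson generator of the kind stated in [10] cannot give mutual independence at mean $1/W$ in three or more dimensions. It says nothing about constant means or bounded independence.

## VIII. Conclusions and Future Directions

For truly random hashing, the run-minimum query of [1], asked along every character, has exponent exactly $1-\sqrt{2/c}$. The construction settles the exponent only. Its constants grow quickly as $\varepsilon$ decreases, its random string serves as an oracle, and we have not implemented it.

The lower bound uses the statistical closeness of the whole table, so it does not apply to pseudorandom or $k$-wise independent functions. It would be interesting to know the largest independence that permits polylogarithmic queries. The optimal exponent for general axis-parallel boxes also remains open.
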